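# Learning a robust autoregressive filter from one short rollout

Claude

*Autonomous unpublished manuscript*

**Abstract.** An autoregressive predictor is robust if its error is small for every input and every time horizon. Lee and Zhang learned such a predictor of order $r$ from $N$ samples with $\mathcal H_\infty$ error $\widetilde O(\kappa\sqrt{r/N})$, where $\kappa$ is the gain from noise to output. They used $\Omega(r^2)$ rollouts, each run until the system mixes, and conjectured that the factor $\kappa$ is unavoidable. We remove this factor and attain the minimax rate $\sqrt{r\ln r/N}$. Our algorithm uses one rollout with bounded inputs. The required length is $r$ times a polylogarithmic factor, which can be far below the mixing time. We also show that a logarithm of $\kappa$ must remain in the response to noise, and that inputs fixed in advance cannot achieve these guarantees.

## 1 Introduction

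The steady-state Kalman filter predicts the next output of a linear system from past inputs and outputs. When the system is unknown, this autoregressive filter can be fitted directly to data. For use in control, the fitted filter should remain accurate on inputs unlike those seen in training.

This is hardest for lightly damped systems. An input at a resonant frequency builds up a large output, which multiplies any error in the coefficients. The buildup can take much longer than the experiment.

We show that light damping costs only logarithmic factors. A learner can locate the resonances from the response to noise and choose its input accordingly. It can then make the predictor insensitive to the resonances that are too narrow to measure.

### 1.1 Background

Lee and Zhang [LZ19] ask for a filter whose expected squared error on any input $x$, over any $T$ steps, is at most $\varepsilon_1^2\|x\|^2+\varepsilon_2^2T$. Their bound on $\varepsilon_1$ is proportional to the gain $\kappa=\|H^*_{\rm unr}\|_\infty$ of the unrolled autoregression. They conjecture that this is necessary and ask for a lower bound. They also ask whether one rollout suffices.

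### 1.2 Our results

Let $K$ bound $\kappa$ and the norms of the true filters, let $\delta$ be the failure probability, and put $L=\lceil\ln(NK/\delta)\rceil$. The table assumes unit noise variance and omits constants.

| | Rollouts | Samples required | $\varepsilon_1^2$ | $\varepsilon_2^2$ |
|---|---|---|---|---|
| [LZ19, Theorem 3.1] | $\Omega(r^2)$ | $r^3$, plus a burn-in for each rollout | $\kappa^2r\ln^3(N/\delta)/N$ | $r\ln^4(N/\delta)/N$ |
| Theorem 3.1 below | $1$ | $rL^3$ | $r\ln(r/\delta)/N$ | $rL^3/N$ |
| Lower bounds (Theorem 3.4) | any number | | $r\ln r/N$ | $r\ln K/N$, if $K\ge N^{20}$ |

Our bound on $\varepsilon_1$ is free of $\kappa$, which disproves the conjecture. It holds for every stable autoregression, without the assumption $\|H^*\|_\infty<1$ of [LZ19]. The algorithm adapts its input once. For inputs fixed in advance, $\|H^*\|_\infty=O(1)$ and large $N$, we show that the correct factor is $\sqrt\kappa$, up to logarithms.

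### 1.3 Related work

**FIR filters and frequency responses.** For finite impulse response (FIR) filters, Tu et al. [TBPR17] prove the $\mathcal H_\infty$ rate $\sqrt{r\ln r/N}$, with a matching lower bound for fixed inputs. Lee [Lee20] analyzes a single trajectory. Under process noise, both upper bounds grow with the gain of the system. Tsiamis et al. [TASL24] obtain a nonparametric rate $N^{-1/3}$ that scales with the gain of the noise filter. Our theorem extends the FIR rate to autoregressive models.

**Autoregressive models.** Single-trajectory guarantees for least squares appear in [LL20, ZTL+23, YS26]. Converting a Euclidean bound on the coefficients into a bound on $\varepsilon_1$ costs a factor $\sqrt r$ and the input-output gain. Optimal mean-square prediction rates hold after a burn-in that depends on mixing [ZT22, SZP24]. Regret bounds extend to marginally stable systems [GLS+20, TP20]. These last two kinds of guarantee concern the training distribution or the observed trajectory. We know of no earlier finite-sample bound on $\varepsilon_1$ that is free of the gain.

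**Input design.** The asymptotic variance of a frequency response estimate peaks near the poles [XL01, NH04], and it can be redistributed by experiment design [KW60, RAW+12]. This is the closest precedent for our choice of inputs. The finite-sample active methods of [WJ20, IP26] estimate system matrices. We take from [LZ19, TBPR17] the plan of controlling finitely many frequencies and interpolating, and from [LZ19] the zero-input phase and the $L^\infty$ fit. Other tools are credited where they are used.

## 2 Problem setting and preliminaries

### 2.1 Problem statement

The system starts at rest and evolves by
$$y(t+1)=(g^**x)(t)+(h^**y)(t)+\eta(t+1),\qquad \eta(t)\sim N(0,\sigma^2)\text{ i.i.d.}\tag{1}$$
We write transfer functions in the delay variable, $F(q)=\sum_kf(k)q^k$. The result of applying this filter to a sequence $v$ is denoted $Fv$. For filters $g,h$, put $A_h=1-qH(q)$ and $B_g=qG(q)$. With $A=A_{h^*}$, $B=B_{g^*}$ and $P=B/A$, equation (1) reads
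$$Ay=Bx+\eta,\qquad\text{or}\qquad y=Px+A^{-1}\eta.$$

The system is *stable* if $A$ has no zero in the closed unit disc. This is implied by $\|H^*\|_\infty<1$. Norms of transfer functions are taken on the unit circle $\mathbb T$. Put
$$\kappa=\|1/A\|_\infty,\qquad \chi=\kappa\|A\|_\infty.$$

**Definition 2.1.** The class $\mathcal S(r,K)$ consists of the stable systems with $\deg A,\deg B\le r$ and $\max\{\kappa,\|A\|_\infty,\|B\|_\infty/\sigma\}\le K$.

**Problem 2.2.** Choose $N$ inputs in $[-1,1]$, observe the outputs, and return filters $g,h$ for which
$$y_{\rm err}(t+1)=((g-g^*)*x)(t)+((h-h^*)*y)(t)$$
is small on a fresh rollout with an arbitrary input.

### 2.2 Connection to the Kalman filter

A hidden-state Gaussian system whose Kalman filter starts in steady state has an innovations form
$$\hat s(t+1)=\mathsf F\hat s(t)+\mathsf Bx(t)+\mathsf K\eta(t),\qquad y(t)=\mathsf C\hat s(t)+\eta(t),\qquad \hat s(0)=0.$$
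It satisfies (1) with $g^*(k)=\mathsf C(\mathsf F-\mathsf{KC})^k\mathsf B$ and $h^*(k)=\mathsf C(\mathsf F-\mathsf{KC})^k\mathsf K$. Moreover $1/A=1+q\mathsf C(I-q\mathsf F)^{-1}\mathsf K$. Thus $\mathsf F-\mathsf{KC}$ determines the effective length of the filters, while $\mathsf F$ determines stability. The gain can be huge even when the filters are short.

### 2.3 Preliminaries on control theory

Integrals and measures on $\mathbb T$ refer to the uniform probability measure unless stated otherwise. Define
$$\varepsilon_1=\|B_g-A_hP\|_\infty,\qquad \varepsilon_2=\sigma\|A_h/A-1\|_2.$$
These are the two norms bounded in [LZ19]. Since $y_{\rm err}=(B_g-A_hP)x-(A_h/A-1)\eta$, Parseval's identity gives their error bound.

**Lemma 2.3** ([LZ19]). *For every $T$ and every deterministic input $x$,*
$$\mathbb E\sum_{t=1}^Ty_{\rm err}(t)^2\le\varepsilon_1^2\|x\|^2+\varepsilon_2^2T.$$

For a polynomial $p$ of degree $d$, we use Bernstein's inequality $\|p'\|_\infty\le d\|p\|_\infty$ on $\mathbb T$, and Markov's inequality $\max|p'|\le(d^2/\ell)\max|p|$ on $[-\ell,\ell]$.

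The *minimum-phase factor* of a nonzero real polynomial $V$ is
$$M(w)=\exp\int k_w\ln|V|,\qquad k_w(z)=\frac{z+w}{z-w},\quad |w|<1.\tag{2}$$
It is a real polynomial without zeros in the open disc, and $|M|=|V|$ on $\mathbb T$. By the Fejér–Riesz theorem, each positive even trigonometric polynomial is the squared modulus of such a factor.

The letters $c,C$ denote positive universal constants that may change between occurrences.

## 3 Algorithm and main theorem

The error $B_g-A_hP$ is a rational function with denominator $A$, so it varies quickly near resonances. Clearing the denominator and interpolating from equispaced frequencies loses a factor $\kappa$. We instead choose frequencies adapted to $A$. It suffices to know $|A|$ within a constant factor.

Some resonances are too narrow to resolve in $N$ steps. To handle them, we multiply both $A_h$ and $B_g$ by a polynomial $W$ with $W(0)=1$. The result is still a predictor, and its error on the input is multiplied by $W$. We make $W$ very small at the unresolved frequencies. These occupy little of the circle, so $\varepsilon_2$ increases only slightly.

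Let $c_0=10^{-4}$, and let $C_1,C_2$ be large universal constants. Set
$$n=\lfloor N/4\rfloor,\quad m=10L,\quad b=\lfloor n/m\rfloor,\quad \rho=e^{-1/b},\quad \ell=C_1m/b,\quad s=1-2\ell,\quad \gamma=e^{-m}.$$
Let $\beta_k(q)=(1+q+\dots+q^{k-1})/k$, and define a window supported in $[2n,4n)$ by
$$\Psi(q)=\sum_t\psi(t)q^t=q^{2n}\beta_n(q)\beta_b(q)^m.$$

**Algorithm 1 (Learning from one rollout).** The inputs are $N,r,K,\delta$.

1. **Listen.** Apply $x(t)=0$ for $t<n$. Let $M$ be the minimum-phase factor of $V(q)=b^{-1/2}\sum_{t=1}^ny(t)(\rho q)^t$. Put
$$\hat\sigma=M(0),\qquad \alpha(z)=\left|\frac{M(0)}{M(sz)}\right|,\qquad \mathcal G=\left\{z\in\mathbb T:\left|\frac{M'(sz)}{M(sz)}\right|\le\frac{2c_0}{\ell}\right\}.$$
Let $\mathcal G^+$ consist of the points within arc length $\ell$ of $\mathcal G$. Let $\Gamma$ consist of the $n$th roots of unity in $\mathcal G^+$.

2. **Choose frequencies.** Call a real polynomial $p$ of degree at most $2r$ *$J$-small* if $\|p\|_2\le\gamma^{-1/2}$ and $|p|\le\alpha$ on $J$. Start with $J=\emptyset$. While some $J$-small $p$ has $\max(|\operatorname{Re}p|,|\operatorname{Im}p|)>100\alpha$ somewhere on $\Gamma$, add to $J$ a maximizer of $|p|/\alpha$ on $\Gamma$.

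3. **Excite.** For $n\le t<N$, apply the periodic input $x^\circ$ of Lemma 5.7, whose Fourier coefficients are denoted $\hat x$. For $z\in J$, put
$$\widetilde P(z)=\hat x(z)^{-1}\sum_t\psi(t)z^ty(t).$$

4. **Fit.** Put $\nu=\sqrt{|J|\ln(|J|/\delta)/N}$. Minimize $\sum_{t=1}^n(\hat Ay)(t)^2$ over real polynomials $\hat A,\hat B$ of degree at most $r$, subject to
$$\hat A(0)=1,\quad \hat B(0)=0,\quad \|\hat A\|_2\le K,\quad \|\hat B\|_2\le C_2\hat\sigma K,$$
$$|\hat A|\le2\alpha\quad\text{and}\quad|\hat B-\hat A\widetilde P|\le C_2\hat\sigma\nu\quad\text{on }J.$$

5. **Suppress resonances.** Let $\Xi=|\beta_b|^{2m}/\|\beta_b^m\|_2^2$. Let $W$ be the minimum-phase polynomial with $W(0)=1$ for which $|W|^2$ is proportional to $\gamma+\Xi*\mathbf 1_{\mathcal G}$ on $\mathbb T$. Return $g,h$ with $A_h=W\hat A$ and $B_g=W\hat B$.

If a step is undefined or infeasible, return zero filters. The algorithm needs no knowledge of $\sigma$. It uses polynomially many arithmetic operations, polynomial root computations and convex programs with quadratic constraints, all of which we treat as exact.

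**Theorem 3.1 (Learning an autoregressive model).** *There are universal constants $C_0,C$ with the following property. Let the system belong to $\mathcal S(r,K)$, let $0<\delta\le1/2$, and suppose $N\ge C_0rL^3$. With probability at least $1-\delta$, Algorithm 1 returns filters of length at most $N$ with*
$$\varepsilon_1\le C\sigma\sqrt{\frac{r\ln(r/\delta)}N},\qquad \varepsilon_2\le C\sigma\sqrt{\frac{rL^3}N}.\tag{3}$$
*On the same event:*

1. *If $N\ge C_0r\chi L^2$, the filters have length at most $r$.*
2. *If in addition $N\ge C_0r\chi^2(r+\ln(1/\delta))$, then $\varepsilon_2\le C\sigma\sqrt{(r+\ln(1/\delta))/N}$.*

If each rollout's input must be specified before that rollout begins, reset the system after step 1. The same proof then applies with two rollouts.

Infinite filters are covered by truncation.

**Corollary 3.2 (Improperly learning the Kalman filter).** *Suppose that (1) is stable and satisfies the norm bounds of Definition 2.1, and that*
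$$\sum_{k\ge r}\big(|g^*(k)|/\sigma+|h^*(k)|\big)\le\frac{\delta}{NK^4}.$$
*If $N\ge CrL^3$, then Algorithm 1, run with $2K$, satisfies (3) with probability at least $1-2\delta$.*

For example, consider the scalar hidden-state system of [LZ19, Appendix B], with state coefficient $a\uparrow1$. Its Kalman filter decays geometrically, uniformly in $a$, and $K=O(1/(1-a))$. We may take $r=O(L)$. The sample size needed for a given accuracy is then polylogarithmic in $1/(1-a)$.

**Proposition 3.3 (A fixed input).** *In the setting of Theorem 3.1, suppose that a bound $\bar\chi\ge\chi$ is known and $N\ge C_0r\bar\chi L^2$. There is a single input, fixed in advance, for which the conclusions hold with the first bound in (3) replaced by*
$$\varepsilon_1\le C\sigma\sqrt{r\bar\chi\ln(r\bar\chi/\delta)/N}.$$

For the lower bounds, the learner may use any number of rollouts, with prescribed lengths summing to $N$. It may randomize, choose inputs in $[-1,1]$ adaptively, and return any absolutely summable filters.

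**Theorem 3.4 (Lower bounds).** *Let $r\ge4$, $K\ge1$ and $N\ge Cr\ln r$. Suppose that on every system in $\mathcal S(r,K)$ with noise level $\sigma$, a learner achieves $\varepsilon_1\le e_1$ and $\varepsilon_2\le e_2$ with probability at least $0.9$.*

- *(a) If $e_2\le\sigma/4$, then $e_1^2\ge c\sigma^2r\ln r/N$.*
- *(b) If $K\ge N^{20}$, then $e_2^2\ge c\sigma^2r\ln K/N$.*
- *(c) If the inputs do not depend on the outputs, then $e_1^2+e_2^2\ge c\sigma^2\min\{Kr/N,\sqrt{r/N}\}$.*

The systems used in (c) have $\|A\|_\infty\le5$. On such systems, Proposition 3.3 is therefore optimal up to logarithms for large $N$.

## 4 Proof sketch

**Step 1 (Concentration).** The damped data polynomial $V$ is almost exactly a noise polynomial divided by $A(\rho q)$. The minimum-phase factor of the noise is nearly constant slightly inside the disc. Hence $M$ estimates $1/A$ there, without any mixing. We deduce that $|A|$ is locally almost constant on $\mathcal G^+$, and that $\mathbb T\setminus\mathcal G$ has measure $O(r\ell)$.

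**Step 2 (Interpolation).** A Bernstein inequality for rational functions shows that the selection of frequencies stops after $O(r)$ rounds. Accuracy on $J$ then implies accuracy on $\mathcal G^+$ with only a constant loss.

**Step 3 (Generalization).** The window removes transients, so we measure $P(z)$ with error $O(\sigma\nu/|A(z)|)$. The constraint $|\hat A|\le2\alpha$ cancels the denominator. The least-squares objective controls the response to noise.

**Step 4 (Suppression).** The factor $W$ removes the error outside $\mathcal G^+$. Its cost in $\varepsilon_2^2$ is proportional to the measure of the suppressed set times the logarithm of the suppression depth.

Theorem 3.4 is proved in Appendix A.

## 5 Proof

Dividing $y$ and $B$ by $\sigma$ commutes with the algorithm, so assume $\sigma=1$. Put $D=NK/\delta$ and $\tau=\rho s\in[1-3\ell,1-2\ell]$. We choose $C_1$ first, then $C_2$, then $C_0$. We may therefore assume that $b$ and $N$ are large and that
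$$\rho^n\le\gamma\le D^{-10},\qquad b\ell=C_1m,\qquad n\ell\ge C_1m^2,\qquad \ell\le CL^2/N,\qquad rm\ell\le c_0/4.\tag{4}$$

### 5.1 Concentration

**Lemma 5.1** ([CDP15, Theorem 1(i)]). *Let $X_1,\dots,X_k$ be jointly centered Gaussian vectors whose joint covariance is at most $p$ times its block diagonal. For nonnegative measurable functions $f_j$,*
$$\mathbb E\prod_jf_j(X_j)\le\prod_j\big(\mathbb Ef_j(X_j)^p\big)^{1/p}.$$

Estimating a predictor through (2) is classical [Bha74]. We need a version that holds before the system mixes.

**Lemma 5.2.** *With probability at least $1-\delta/4$, we have $\|\eta(1:n)\|\le D$ and*
$$M(w)=\frac{e^{\mu_0+\theta(w)}}{A(\rho w)},$$
*where $\mu_0\in[-C,C]$, the function $\theta$ is analytic in the disc, and $|\theta(w)|\le c_0$ for $|w|\le1-\ell$.*

*Proof.* Constants in this proof do not depend on $C_1$. Write $\eta=\eta(1:n)$. The probability that $\|\eta\|>D$ is at most $n/D^2$.

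Put $Z(q)=A(\rho q)V(q)$. Then $Z=Z_0+R$, where $Z_0(q)=b^{-1/2}\sum_{t\le n}\eta(t)(\rho q)^t$ and $R$ collects the terms of degrees $n+1,\dots,n+r$. The remainder is linear in $\eta$, and
$$\|R\|_\infty\le\gamma\sqrt rK^2\|\eta\|\le D^{-7}\|\eta\|.$$

*Marginals.* Let $d(z)$ be the distance from $z\in\mathbb T$ to $\{1,-1\}$. Summing geometric series shows that $v=\mathbb E|Z_0(z)|^2\in[1/4,1/2]$ is independent of $z$, and that $|\mathbb EZ_0(z)^2|\le C/(b\,d(z))$. As a vector in $\mathbb R^2$, $Z(z)$ therefore has covariance $\frac v2I+O(1/(b\,d(z)))$.

Let $\mu_0=\mathbb E\ln|N(0,\frac v2I_2)|$, and let $\mathcal I=\{z:d(z)\le C/b\}$ with $C$ large. Outside $\mathcal I$, both eigenvalues of the covariance lie in $[1/16,1]$, and
$$|\mathbb E\ln|Z(z)|-\mu_0|\le C/(b\,d(z)).\tag{5}$$
At every $z$, the larger eigenvalue lies in $[1/16,1]$, so
$$\mathbb E\exp\big(\tfrac12\big|\ln|Z(z)|\big|\big)\le C.\tag{6}$$
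Jensen's inequality and (6) imply that, except with probability $C\gamma$,
$$\int_{\mathcal I}\big|\ln|Z|-\mu_0\big|\le Cm/b,\qquad \int_{\mathbb T}\big|\ln|Z|-\mu_0\big|\le Cm.\tag{7}$$

Stability and $A(0)=1$ give $\int k_w(z)\ln|A(\rho z)|=\log A(\rho w)$. The claimed formula thus holds with $\theta(w)=\int k_w(\ln|Z|-\mu_0)$.

*A fixed point $w$.* Let $|w|\le1-\ell$. Since $|k_w(z)|\le2/|z-w|$, we have $\|k_w\|_\infty\le2/\ell$. Also, the mean of $|k_w|^2$ is at most $C/\ell$, both on $\mathbb T$ and on any $b$ equispaced points. Put $\xi=\mathbf 1_{\mathcal I^c}(\ln|Z|-\mathbb E\ln|Z|)$. By (5), (7) and Cauchy–Schwarz,
$$\Big|\theta(w)-\int k_w\xi\Big|\le\frac{Cm}{b\ell}+\frac C{\sqrt{b\ell}}\le\frac{c_0}4$$
when $C_1$ is large.

For equispaced $z_1,\dots,z_b$, the discrete Parseval identity gives
$$\sum_j|Z_0(z_j)|^2=\sum_{a=1}^b\Big|\sum_{t\le n,\ t\equiv a\ (\mathrm{mod}\ b)}\eta(t)\rho^tz_1^t\Big|^2\le\frac{\|\eta\|^2}{1-e^{-2}}.$$
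Hence the joint covariance of the $Z(z_j)$ is at most $2I$. Lemma 5.1 applies with $p=32$ to those with $z_j\notin\mathcal I$.

By (6), $\mathbb Ee^{t\xi(z)}\le e^{Ct^2}$ for $|t|\le1/4$. Let $k$ be the real or imaginary part of $k_w$. For $|\lambda|\le cb\ell$, we obtain
$$\mathbb E\exp\Big(\frac\lambda b\sum_jk(z_j)\xi(z_j)\Big)\le\exp\frac{C\lambda^2}{b\ell}.$$
Averaging over rotations of the grid and using Jensen's inequality gives the same bound for $\mathbb E\exp(\lambda\int k\xi)$. Thus $|\int k_w\xi|\le c_0/4$, except with probability $4e^{-cb\ell}\le4\gamma$.

*All points.* By (7), $|\theta'|\le Cm/\ell^2\le N^3$ on $|w|\le1-\ell$. A union bound over a net of $CN^6$ points completes the proof. ∎

From now on we work on this event, which depends only on $\eta(1:n)$. In particular, $c\le\hat\sigma\le C$.

**Lemma 5.3 (Resolved frequencies).**

1. *If $z\in\mathcal G^+$, $q\in\mathbb C$ and $|q-z|\le6\ell$, then $\alpha(z)/2\le|A(q)|\le2\alpha(z)$.*
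2. *The measure $\mu$ of $\mathbb T\setminus\mathcal G$ is at most $4r\ell/c_0$, and $\mathcal G^+$ has at most $Cr$ components.*
3. *If $r\chi\ell\le c_0$, then $\mathcal G=\mathbb T$.*

*Proof.* Cauchy's estimate for $\theta'$ gives
$$\Big|\frac{M'}M(sz)+\rho\frac{A'}A(\tau z)\Big|\le\frac{c_0}\ell\qquad(z\in\mathbb T).\tag{8}$$
Write $A(q)=\prod_{k=1}^r(1-a_kq)$ with $|a_k|<1$. The function
$$\phi(q)=r-2q\frac{A'(q)}{A(q)}=\sum_k\frac{1+a_kq}{1-a_kq}$$
has positive real part in the disc.

(1) Choose $z_0\in\mathcal G$ within $\ell$ of $z$, and put $q_0=\tau z_0$. By (8) and (4), $|(A'/A)(q_0)|\le4c_0/\ell$ and
$$2\ell\sum_k|1-a_kq_0|^{-2}\le\operatorname{Re}\phi(q_0)\le7c_0/\ell.$$
Put $u_k=a_k(q-q_0)/(1-a_kq_0)$. Since $|q-q_0|\le10\ell$, we have $|\sum u_k|\le40c_0$ and $\sum|u_k|^2\le350c_0$. Now $A(q)/A(q_0)=\prod(1-u_k)$, so
$$\big|\ln|A(q)/A(q_0)|\big|\le390c_0<0.04.$$
This also applies to $q=\tau z$. Finally, $\alpha(z)$ is within a factor $e^{2c_0}$ of $|A(\tau z)|$.

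(2) We use the standard harmonic-function proof of Kolmogorov's weak-type inequality. Put $\lambda=c_0/(2\ell)$. If $z\notin\mathcal G$, then (8) gives $|\phi(\tau z)|\ge2sc_0/\ell-r\ge\lambda$. The harmonic function $\operatorname{Re}(\phi/(\phi+\lambda))$ is nonnegative, and it is at least $1/2$ where $|\phi|\ge\lambda$. Its mean on $|q|=\tau$ is $r/(r+\lambda)$. Hence $\mu\le2r/\lambda$. Each gap of $\mathcal G^+$ lies in its own gap of $\mathcal G$ of length at least $2\ell$, which bounds the number of components.

(3) Bernstein's inequality and the maximum principle give $|A'/A|\le r\chi$ in the disc. Apply (8). ∎

### 5.2 Interpolation

In this subsection $E=p/A$, where $p$ is a real polynomial of degree at most $2r$.

**Lemma 5.4.** *If $\|p\|_2\le\gamma^{-1/2}$, then $\max_{\mathcal G^+}|E|\le2\max_\Gamma|E|+1$.*

*Proof.* Fix $z\in\mathcal G$. By Lemma 5.3, $f(t)=E(ze^{it})$ is analytic and bounded by $CD\gamma^{-1/2}$ for complex $|t|\le3\ell$. Its Taylor polynomial $f_m$ of degree $m$ approximates it on $[-\ell,\ell]$ within $CD\gamma^{-1/2}3^{-m}\le1/3$.

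Every point of this interval is within $2\pi/n$ of a point of the interval corresponding to $\Gamma$. Since $2\pi m^2/(n\ell)\le1/2$, Markov's inequality gives $\max_{[-\ell,\ell]}|f_m|\le2(\max_\Gamma|E|+1/3)$. These arcs cover $\mathcal G^+$. ∎

The next lemma is a form of the Bernstein inequality for rational functions on several arcs [Luk04]. We include the classical potential-theoretic proof.

**Lemma 5.5.** *There is a function $\omega\ge0$ on $\mathcal G^+$, with arc-length integral at most $8\pi r$, such that every $E$ satisfies $|E'(z)|\le\omega(z)\max_{\mathcal G^+}|E|$ at interior points of $\mathcal G^+$.*

*Proof.* Normalize $\max_{\mathcal G^+}|E|=1$. For real $\varphi$, the function
$$f(q)=\tfrac12\big(e^{i\varphi}E(q)+e^{-i\varphi}E(1/q)\big)$$
is real on $\mathbb T$ and maps $\mathcal G^+$ into $[-1,1]$. Its poles lie in a fixed multiset of $4r$ points: the zeros of $A$, infinity with multiplicity $2r-\deg A$, and their reciprocals. Let $U$ be the sum of the Green functions of $\widehat{\mathbb C}\setminus\mathcal G^+$ with these poles. If $\mathcal G^+=\mathbb T$, take them componentwise.

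Let $u(v)=\ln|v+\sqrt{v^2-1}|\ge0$ be the Green function of the complement of $[-1,1]$. The function $u(f)-U$ is subharmonic away from $\mathcal G^+$ and the poles. It is bounded above near the poles and tends to zero on $\mathcal G^+$. Hence $u(f)\le U$.

Since $|\operatorname{Im}v|\le\sinh u(v)$, we get $|\operatorname{Im}f|\le\sinh U$. Differentiating radially outward at $z$ gives $|f'(z)|\le\partial_nU(z)=:\omega(z)$. Choose $\varphi$ so that $|f'(z)|=|E'(z)|$. Each Green function has total boundary flux $2\pi$, which bounds the integral of $\omega$. ∎

**Lemma 5.6.** *Step 2 ends with $|J|\le Cr$. For the final set $J$, every $J$-small $p$ satisfies $\max_{\mathcal G^+}|p/A|\le C$.*

*Proof.* Suppose that $p$ causes $z$ to be added, and put $\lambda=|p(z)|/\alpha(z)>100$. Lemmas 5.3 and 5.4 give $|E(z)|\ge\lambda/2$ and $\max_{\mathcal G^+}|E|\le5\lambda$. At all earlier points, $|E|\le2$.

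By Lemma 5.5, any arc in $\mathcal G^+$ joining $z$ to an earlier point carries $\omega$-mass at least $1/11$. Thus $|J|$ is at most $88\pi r$ plus the number of components of $\mathcal G^+$.

At termination, each $J$-small $p$ has $|p|\le150\alpha$ on $\Gamma$. Apply Lemmas 5.3 and 5.4 again. ∎

### 5.3 Generalization

A bounded input can excite all of $J$ at once. The following argument is Nazarov's [Naz97], with local search in place of global maximization.

**Lemma 5.7.** *For any nonempty set $J$ of $n$th roots of unity, one can find in polynomial time an $n$-periodic sequence $x^\circ$ in $[-1,1]$ such that $\hat x(z)=\frac1n\sum_{t=1}^nx^\circ(t)z^t$ satisfies $|\hat x(z)|\ge c/\sqrt{|J|}$ on $J$.*

*Proof.* Since $x^\circ$ will be real, discard one member of each conjugate pair in $J$. Let $d$ points remain. Write $\operatorname{av}$ for the average over a period. The sequences $c_z(t)=\operatorname{Re}z^t$ are orthogonal, with $|c_z|\le1$ and $\operatorname{av}c_z^2\ge1/2$.

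For signs $v_z$, put $f=d^{-1/2}\sum_zv_zc_z$. Let $\Lambda(u)=\sqrt{1+u^2}$, so that $\operatorname{av}\Lambda(f)\in[1,2]$. The times with $|f|\le2$ have density at least $3/4$, and so contribute at least $1/4$ to $\operatorname{av}c_z^2$. Also, $\Lambda''>0$ everywhere and $\Lambda''\ge1/71$ on $[-4,4]$. Flipping $v_z$ therefore increases $\operatorname{av}\Lambda(f)$ by at least
$$-2v_zd^{-1/2}\operatorname{av}(\Lambda'(f)c_z)+\frac1{142d}.$$
Flip signs as long as some flip gains more than $1/(284d)$. This stops after $O(d)$ flips. Then $x^\circ=\Lambda'(f)$ has $|\operatorname{Re}\hat x(z)|\ge1/(568\sqrt d)$. ∎

**Lemma 5.8.** *Conditionally on $\eta(1:n)$, with probability at least $1-\delta/4$, we have $\alpha|\widetilde P-P|\le C\nu$ on $J$.*

*Proof.* Fix $z\in J$ and write $\langle f\rangle=\sum_t\psi(t)z^tf(t)$. This is the integral of $\Psi(z/q)$ against the transfer function of $f$. We have $\Psi(1)=1$, and $\Psi$ vanishes at the other $n$th roots of unity. Moreover,
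$$\|\Psi\|_2^2\le1/n,\qquad |\Psi(z/q)|\,(|q-z|/\ell)^m\le(2/(b\ell))^m\le\gamma\quad(q\in\mathbb T).\tag{9}$$

Let $F$ be $P$ or $1/A$, and let $Q_F$ be its Taylor polynomial of degree $m-1$ at $z$. Lemma 5.3 gives $|F|\le8K^2$ on $|q-z|\le4\ell$. It follows that
$$|F(q)-Q_F(q)|\le16K^2(|q-z|/\ell)^m\qquad(q\in\mathbb T).$$
Indeed, for $|q-z|\le2\ell$ sum the tail of the Taylor series, and otherwise bound $F$ and $Q_F$ separately. By (9),
$$|\langle(F-Q_F)f\rangle|\le16K^2\gamma\|f\|.\tag{10}$$

The filter $Q_F$ has length at most $m\le n$, and the window starts at time $2n$. Using $x^\circ(t)=\sum_{w^n=1}\hat x(w)w^{-t}$, we get
$$\langle Q_Px\rangle=\sum_{w^n=1}Q_P(w)\hat x(w)\Psi(z/w)=P(z)\hat x(z),\qquad \langle Q_{1/A}\eta_{\le n}\rangle=0.$$
Together with (10), this gives
$$\hat x(z)(\widetilde P(z)-P(z))=\langle A^{-1}\eta_{>n}\rangle+O(K^2\gamma D).$$
The first term on the right is conditionally a centered Gaussian. Split the circle at $|q-z|=\ell$, and use (9) and $\alpha\le2K$. The second moment is at most
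$$\int\frac{|\Psi(z/q)|^2}{|A(q)|^2}\le\frac4{n\alpha(z)^2}+K^2\gamma^2\le\frac5{n\alpha(z)^2}.$$
The remainder, multiplied by $\alpha(z)$, is $O(D^{-6})$. A Gaussian tail bound, a union bound over $J$ and Lemma 5.7 finish the proof. ∎

**Lemma 5.9** ([APS11, Theorem 1]). *Let $u_t\in\mathbb R^r$ be determined by the noise before time $t$. Let $\Sigma_0\succ0$ be deterministic, and put $\Sigma=\Sigma_0+\sum_{t\le n}u_tu_t^\top$. With probability at least $1-\delta/8$,*
$$\Big\|\Sigma^{-1/2}\sum_{t\le n}\eta(t)u_t\Big\|^2\le\ln\frac{\det\Sigma}{\det\Sigma_0}+2\ln\frac8\delta.$$

We use this with $u_t=(y(t-1),\dots,y(t-r))^\top$. Assume from now on the events of Lemma 5.8 and of Lemma 5.9 with $\Sigma_0=K^{-2}I$.

**Lemma 5.10.** *Step 4 is feasible. With $\Delta=\hat A-A$, its solution satisfies*
$$\max_{\mathcal G^+}|\hat B-\hat AP|\le C\nu,\qquad \int_{\mathcal G^+}|\Delta/A|^2\le CrL^2/N.$$

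*Proof.* On $J$ we have $|A|\le2\alpha$ and $|B-A\widetilde P|=|A||P-\widetilde P|\le C\nu$. Hence $(A,B)$ is feasible when $C_2$ is large.

Any feasible pair satisfies
$$|\hat B-\hat AP|\le|\hat B-\hat A\widetilde P|+2\alpha|\widetilde P-P|\le C\nu\quad\text{on }J.\tag{11}$$
The polynomial $p=\hat BA-\hat AB$ has degree at most $2r$ and $\|p\|_2\le CK^2$. Since $\nu\ge1/(2\sqrt N)$, the polynomial $p/(C\nu)$ is $J$-small. Lemma 5.6 gives the first bound.

For the second, identify $\Delta$ with its $r$ nonconstant coefficients, and put $S(\Delta)=\sum_{t\le n}(\Delta y)(t)^2$. During the first phase, $\hat Ay=\eta+\Delta y$. Optimality therefore gives $S(\Delta)\le-2\sum_{t\le n}\eta(t)(\Delta y)(t)$. By Lemma 5.9,
$$S(\Delta)^2\le4\big(S(\Delta)+\Delta^\top\Sigma_0\Delta\big)\Big(\ln\frac{\det\Sigma}{\det\Sigma_0}+2\ln\frac8\delta\Big).\tag{12}$$
Since $\|\Delta\|_2\le2K$ and $\|y(1:n)\|\le KD$, this implies $S(\Delta)\le CrL$.

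The terms of $\Delta(\rho q)V(q)$ of degree greater than $n$ have total squared norm at most $\gamma^2\|\Delta\|_\infty^2K^2D^2/b\le1/b$. The mean square of an analytic function increases with the radius. By Lemma 5.2 and the identity $|M|=|V|$ on $\mathbb T$,
$$\int\Big|\frac\Delta A(\tau z)\Big|^2\le C\int|\Delta(\rho sz)M(sz)|^2\le C\int|\Delta(\rho z)V(z)|^2\le\frac{C(S(\Delta)+1)}b.$$

To return to the unit circle, apply the same monotonicity to $w^r\Delta(\tau/w)/A(\tau w)$, which is analytic in the closed disc. Comparing the radii $\tau$ and $1$, and using that $\Delta$ is real, gives
$$\tau^{2r}\int\frac{|\Delta(z)|^2}{|A(\tau^2z)|^2}\le\int\Big|\frac\Delta A(\tau z)\Big|^2.$$
Here $\tau^{2r}\ge1/2$. On $\mathcal G^+$, Lemma 5.3 gives $|A(\tau^2z)|\le4|A(z)|$. Finally, $1/b\le CL/N$. ∎

### 5.4 Suppression

*Proof of Theorem 3.1.* The polynomial $\beta_b^m$ has at most $n$ coefficients, and they sum to one. Thus $\|\beta_b^m\|_2^2\ge1/n$. The kernel $\Xi$ has mean one, and for $|q-1|\ge\ell/2$,
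$$\Xi(q)\le n(4/(b\ell))^{2m}\le\gamma.$$
So $F=\gamma+\Xi*\mathbf 1_{\mathcal G}$ is at most $1+\gamma$ everywhere and at most $2\gamma$ outside $\mathcal G^+$. It is even, because $\mathcal G$ is invariant under conjugation. Hence $W$ is real and has degree less than $n$.

Concavity of the logarithm gives
$$\int\ln F\ge\int\ln(\gamma+\mathbf 1_{\mathcal G})\ge-m\mu\ge-1,$$
where the last step uses Lemma 5.3 and (4). By (2), $|W|^2=F\exp(-\int\ln F)$. Therefore $|W|^2\le6$ everywhere, and $|W|^2\le6\gamma$ outside $\mathcal G^+$. Since $W(0)=1$,
$$\|W-1\|_2^2=\|W\|_2^2-1\le(1+\gamma)e^{m\mu}-1\le CrL^3/N.\tag{13}$$

The norm constraints in step 4 bound both $|\hat B-\hat AP|$ and $|\Delta/A|$ by $C\sqrt rK^3$ on $\mathbb T$. After multiplication by $W$, both are at most $C/N$ outside $\mathcal G^+$. Lemma 5.10 and (13) now give
$$\varepsilon_1=\|W(\hat B-\hat AP)\|_\infty\le C\nu,\qquad \varepsilon_2\le\|W\Delta/A\|_2+\|W-1\|_2\le C\sqrt{rL^3/N}.$$
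As $|J|\le Cr$, this proves (3).

*Part 1.* Lemma 5.3(3) gives $\mathcal G=\mathbb T$, so $W=1$.

*Part 2.* Fix a deterministic real $\Delta$ of degree at most $r$ with $\Delta(0)=0$, and normalize $f=\Delta/A=\sum_kf_kq^k$ by $\|f\|_2=1$. Then $\|\Delta\|_2\le\|A\|_\infty$. It follows that $\|f\|_\infty\le\sqrt r\chi$ and $\|f'\|_2\le2r\chi$. Consequently,
$$\mathbb ES(\Delta)=\sum_k(n-k)_+f_k^2\in[n-2r\chi,n],$$
and $\sqrt{S(\Delta)}$ is a $\sqrt r\chi$-Lipschitz function of the noise. Gaussian concentration gives $|S(\Delta)/n-1|\le1/4$, except with probability $2e^{-cn/(r\chi^2)}$.

Take a union bound over a $1/4$-net of size $9^r$. With probability at least $1-\delta/8$, every $\Delta$ satisfies
$$\tfrac n2\|\Delta/A\|_2^2\le S(\Delta)\le2n\|\Delta/A\|_2^2.$$
Use (12) again, with $\Sigma_0$ the matrix of the form $n\|\Delta/A\|_2^2$. The determinant ratio is at most $3^r$, so the fitted $\Delta$ has $S(\Delta)\le C(r+\ln(1/\delta))$. Since $W=1$, part 2 follows. The failure probabilities sum to less than $\delta$. ∎

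*Proof of Proposition 3.3.* Replace step 2 by a fixed set $J$ of $O(r\bar\chi)$ roots of unity of order dividing $n$, such that every point of $\mathbb T$ is within arc length $1/(6r\bar\chi)$ of $J$. The input no longer depends on the data. As before, $\mathcal G=\mathbb T$ and $W=1$.

For $E=p/A$ with $\deg p\le2r$, Bernstein's inequality gives
$$\|E'\|_\infty\le\kappa\|p'\|_\infty+\|A'/A\|_\infty\|E\|_\infty\le3r\chi\|E\|_\infty.$$
Hence $\|E\|_\infty\le2\max_J|E|$. Apply this to (11) in place of Lemma 5.6. The proof for $\varepsilon_2$ is unchanged. ∎

### 5.5 Truncation error

We use the following consequence of the chain rule. If one learner interacts with two systems of unit noise variance, the Kullback–Leibler (KL) divergence between the data laws is half the expected sum of the squared differences between the conditional means.

*Proof of Corollary 3.2.* Put $\xi=\delta/(NK^4)$, and let $A_r,B_r$ be the truncations to degree $r$. Since $|A_r|\ge1/K-\xi$ on the closed disc, the truncated system lies in $\mathcal S(r,2K)$.

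The conditional means differ by a sequence of norm at most $\xi(\|x\|+\|y\|)$, and $\mathbb E\|y\|^2\le CK^4N$. The KL divergence is therefore at most $C\delta^2/N$. By Pinsker's inequality, the total variation distance is at most $\delta$.

With probability at least $1-2\delta$, the output thus satisfies (3) for the truncated system and has $\|A_h\|_\infty\le C\sqrt rK$. Finally,
$$\|B/A-B_r/A_r\|_\infty+\|1/A-1/A_r\|_\infty\le CK^3\xi.$$
Passing to the true system changes each error by at most $C\sqrt r/N$. ∎

## 6 Conclusion and further directions

One round of adaptation gives autoregressive filters the same worst-case error rate as FIR filters. The gain enters the required sample size and the noise error only through its logarithm.

For large $K$, our upper and lower bounds on $\varepsilon_2^2$ differ by two logarithmic factors. The hard systems in Theorem 3.4(b) and (c) are stable but need not satisfy $\|H^*\|_\infty<1$, so those lower bounds are not claimed for that smaller class. It would also be useful to shorten the filter $W$, and to treat several inputs and outputs. The latter calls for a matrix version of Lemma 5.2.

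## A Lower bounds

We prove Theorem 3.4 with $\sigma=1$.

### A.1 The worst-case rate is optimal

This extends the FIR lower bound of [TBPR17] to adaptive inputs and autoregressive predictors.

Take $A=1$ and draw $g^*\sim N(0,I_r/N)$. Then $\mathbb E\|B\|_\infty\le C\sqrt{r\ln r/N}$ [TBPR17, Lemma 3.2], so the system lies in $\mathcal S(r,1)$ with probability at least $0.99$.

Even for adaptive inputs, the posterior is Gaussian. Its inverse covariance $\Sigma^{-1}$ is $NI$ plus the Gram matrix of the lagged inputs, so $\operatorname{Tr}\Sigma^{-1}\le2rN$. Put $u(z)=(z,\dots,z^r)^\top$. Then $u^*\Sigma^{-1}u\le8rN$ on at least $3/4$ of the circle.

A successful output has $\|A_h-1\|_2\le1/4$, so $|A_h|\ge1/2$ on at least $3/4$ of the circle. Some rotation of the $r$th roots of unity therefore contains a set $J$ of at least $r/2$ points with both properties. This set depends only on the data and the output.

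For distinct $z,z'\in J$, put $v=u(z)-u(z')$. Then $\|v\|^2=2r$, and
$$v^*\Sigma v\ge\frac{\|v\|^4}{v^*\Sigma^{-1}v}\ge\frac r{8N}.$$
Let $\xi,\xi'$ be independent $N(0,\Sigma)$ vectors. Sudakov's inequality for the process $\operatorname{Re}\xi^\top u(z)+\operatorname{Im}\xi'^\top u(z)$ gives
$$\mathbb E\max_J|\xi^\top u(z)|\ge c\sqrt{r\ln r/N}.$$
The median of a seminorm of a centered Gaussian is at least a constant times its mean. By Anderson's inequality, the posterior probability that $\max_J|B-B_g/A_h|\le c'\sqrt{r\ln r/N}$ is thus at most $1/2$. Success forces this maximum to be at most $2e_1$. Since $0.99\cdot0.9>1/2$, part (a) follows. ∎

### A.2 A logarithm of the gain is necessary

Reduce $r$ by one if necessary to make it even, and take $B=0$. Let $z_1,\dots,z_r$ solve $z^r=-1$. Given $\theta\in[-1/N,1/N]^{r/2}$, rotate the roots in the upper half-plane by the angles $\theta_j$, and rotate their conjugates oppositely. Call the results $w_j(\theta)$, and put
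$$U_\theta(q)=\prod_j(1-q/w_j),\qquad A_\theta(q)=U_\theta(aq),\qquad a=1-2/K.$$

**The systems lie in the class.** If $z_j$ is nearest to $z\in\mathbb T$, then $\sum_{k\ne j}|z-z_k|^{-1}\le Cr\ln r$. The rotations therefore change
$$\prod_{k\ne j}|z-z_k|=\frac{|1+z^r|}{|z-z_j|}$$
by a factor in $[2/3,3/2]$. It follows that $\|U_\theta\|_\infty\le3r$ and $|U_\theta'(w_j)|\ge r/2$. Partial fractions give
$$|1/A_\theta(q)|\le\frac2{\min_j|aq-w_j|}.\tag{14}$$
In particular, all these systems belong to $\mathcal S(r,K)$.

**One output works for many systems.** By partial fractions, the impulse response of $A_0/A_\theta-1$ is $f(t)=a^t\sum_jc_jw_j^{-t}$ for $t\ge1$, where
$$|c_j|=|U_0(w_j)/U_\theta'(w_j)|\le2/N.$$
The Gram matrix of the sequences $(w_j^{-t})_{t=1}^N$ has absolute row sums at most $N+Cr\ln r\le2N$. Hence $\sum_{t\le N}f(t)^2\le8r/N$, and the data laws satisfy $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_0)\le4r$.

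Let $p$ be the supremum, over outputs $h$, of the relative volume of
$$\Theta_h=\{\theta:\|A_h/A_\theta-1\|_2\le e_2\}.$$
Fano's inequality gives $0.9\ln(1/p)\le4r+\ln2$. Fix $h$ for which this volume is at least $e^{-5r}$. The relative lengths of the coordinate projections of $\Theta_h$ have geometric mean at least $e^{-10}$. Therefore $\Omega=\{w_j(\theta):\theta\in\Theta_h,\ j\le r\}$ has measure at least $cr/N$.

**That output has a large error.** We may assume $e_2^2\le\ln K$. By Bernstein's inequality, $|A_\theta|\le Cr^2/K$ at points of $\mathbb T$ within $1/K$ of $w_j(\theta)$. Also, $\|A_h/A_\theta\|_2^2\le1+e_2^2$ for $\theta\in\Theta_h$. Covering the circle by $CK$ arcs of length $1/K$ gives
$$\int_\Omega|A_h|^2\le Cr^4(\ln K)/K.$$

Fix $\theta\in\Theta_h$ and put $R=A_h/A_\theta$. Remove from $\Omega$ the points within $c'/N$ of the $w_j(\theta)$. For small $c'$, the remaining set $\Omega'$ has measure at least $cr/N$. On it, (14) gives $|1/A_\theta|\le CN$. The average of $|R|^2$ over $\Omega'$ is thus at most $CN^6(\ln K)/K\le K^{-1/2}$.

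Since $R(0)=1$, we have $\int\ln|R|\ge0$. Use $u-1-\ln u\ge0$ outside $\Omega'$, and Jensen's inequality on $\Omega'$:
$$e_2^2\ge\|R\|_2^2-1\ge\int\big(|R|^2-1-\ln|R|^2\big)\ge\frac{cr}N\Big(\frac12\ln K-1\Big).$$
This proves part (b). ∎

### A.3 Fixed inputs are not adequate

Put $\lambda=\frac14\min\{K,\sqrt{N/r}\}$. If $\lambda<100$, part (c) follows from part (a). Otherwise, let $k=\lfloor r/2\rfloor$ and $a=1-1/\lambda$. Draw $\varphi$ uniformly from $[\pi/3,2\pi/3]$, and put
$$A_\varphi(q)=(1-ae^{i\varphi}q^k)(1-ae^{-i\varphi}q^k).$$
In the closed disc, one factor has modulus at least $1/2$ and the other at least $1/\lambda$. Hence $|A_\varphi|\ge1/(2\lambda)$ there. Integrating the Poisson kernel also gives $\mathbb E_\varphi|A_\varphi(z)|^{-2}\le C\lambda$ for each $z\in\mathbb T$.

Let $z_1,\dots,z_k$ solve $z^k=e^{i\varphi}$. Let $F_j$ be the real polynomial given on $\mathbb T$ by
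$$F_j(q)=q^k\big(|\beta_k(q/z_j)|^2+|\beta_k(qz_j)|^2\big).$$
It has degree less than $r$ and no constant term, and $\sum_j|F_j|=2$ on $\mathbb T$. For uniform signs $v_j$, take
$$A=A_\varphi+\epsilon\sum_jv_jF_j,\qquad B=q,\qquad \epsilon=c_1\sqrt{r/(N\lambda)}.$$
For small $c_1$, we have $|A-A_\varphi|\le|A_\varphi|/2$ in the closed disc. These systems lie in $\mathcal S(r,K)$ and have $\|A\|_\infty\le5$.

**The signs are hard to test.** Let $X_i$ be the transfer function of the input in rollout $i$. Given the inputs, flipping $v_j$ produces KL divergence at most
$$C\epsilon^2\int\frac{|F_j|^2}{|A_\varphi|^2}\Big(N+\sum_i|X_i|^2\Big).$$
The inputs are independent of $\varphi$ and have total energy at most $N$. Averaging over $\varphi$ and $j$ bounds this by $C\epsilon^2\lambda N/k\le Cc_1^2$. For small $c_1$, the average total variation distance between neighbors is at most $0.1$.

**An accurate predictor would test them.** Let $I_j$ be the arc of length $1/(k\lambda)$ centered at $z_j$. On it, $|F_j|\ge1/2$ and $|A|\le C/\lambda$. Define
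$$\mathcal L_j(A)=\int_{I_j}\Big(\lambda|B_g-A_hB/A|^2+|A_h/A-1|^2\Big).$$
Then $\sum_j\mathcal L_j(A)\le\varepsilon_1^2+\varepsilon_2^2$.

Let $\widetilde A$ result from flipping $v_j$. At each point of $I_j$, either $|A_h/A-1|\ge1/2$, or
$$\Big|\frac{A_hB}A-\frac{A_hB}{\widetilde A}\Big|=\Big|\frac{A_h}A\Big|\frac{|\widetilde A-A|}{|\widetilde A|}\ge c\epsilon\lambda.$$
Since $\epsilon^2\lambda^3\le1$, every output satisfies
$$\mathcal L_j(A)+\mathcal L_j(\widetilde A)\ge c\epsilon^2\lambda^2/k=:2\Lambda.$$

As in Assouad's lemma, the expected fraction of indices with $\mathcal L_j(A)\ge\Lambda$ is at least $0.45$. This fraction is therefore at least $1/4$ with probability at least $0.2$. That event intersects the success event, so
$$e_1^2+e_2^2\ge k\Lambda/4\ge c\lambda r/N.$$
This proves part (c). ∎
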